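# Sampling from a Search Engine's Index: A Direct Proof of the Bias and Recall Guarantees

Claude

*Autonomous unpublished manuscript*

## Abstract

Bar-Yossef and Gurevich gave two algorithms for drawing random documents from a search engine through its query interface: a pool-based sampler and a random walk sampler. Their main result bounds the bias and recall of both, in a model where the index is fixed and the only inaccuracy comes from queries with too many results. The random walk bounds assume a positive target distribution and a walk that has come within $\varepsilon$ of its limit, and they refer to the component in which the walk starts.

We prove this result directly, for the same algorithms and under the same assumptions. The original proof passes through a theory of Monte Carlo methods with approximate weights and a sequence of intermediate distributions. Ours uses one cancellation for the pool-based sampler and one symmetry for both variants of the random walk. It also improves the pool-based sampler's bias bound from $\omega/(1-\omega)$ to $\omega$, where $\omega$ is the weighted overflow probability.

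## 1 Introduction

An outsider who wants to measure a search engine's index can see it only by submitting queries. Bharat and Broder [4] proposed sampling documents by taking random results of random queries. This favors documents that match many queries. The natural remedy is to discount each document by its *degree*, the number of queries it matches in a fixed pool.

However, the engine shows at most $k$ results. A query with more results *overflows*, and using it would favor highly ranked documents. If only the remaining, *valid*, queries are used, the correct discount is the number of valid queries that a document matches. That number cannot be read off the document's text.

**The Bar-Yossef–Gurevich theorem.** Bar-Yossef and Gurevich [2] use only valid queries, discount by the full degree anyway, and bound the resulting error. The *validity density* of a document is the fraction of its queries that are valid. Let $\beta$ be half the normalized mean deviation of this density, under the target distribution conditioned on the documents the sampler can reach. For a fixed index in which overflow is the only source of error, their main result has two parts [2, Theorems 21 and 27].

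1. The pool-based sampler reaches all the target mass covered by valid queries (assumed nonzero), and its bias is at most $\beta$.
2. Suppose the target is positive and the random walk is run to within $\varepsilon$ of its limit. Then its bias is at most $\beta+\varepsilon$, and it reaches at least a $1-\beta-\varepsilon$ fraction of the target mass of its starting component.

Their proof is elementary but has several layers. It first analyzes approximate versions of rejection sampling, Metropolis-Hastings, and Maximum Degree, one at a time (Theorems 8, 12, 13). It then identifies the distributions produced inside the samplers (Propositions 17–19, 23, 25, 26) and substitutes them into the general theorems. A further estimate, in Appendix D, accounts for the support of a walk stopped after finitely many steps.

**Our contributions.** We prove both parts without these layers. Let each document divide its target weight into equal *shares*, one for each query it matches. Both samplers weight a document by the total of its shares in valid queries, which is its target weight times its validity density.

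For example, take three documents $a,b,c$ of weight 1, let $k=2$, and let the pool have result sets $\{a\},\{a,b\},\{c\},\{a,b,c\}$. The last query overflows, so the documents retain weights $2/3,1/2,1/2$. The pool-based sampler returns them with probabilities $0.4,0.3,0.3$.

**Pool-based sampler.** We read the sampler's two nested loops as a single loop. In one round, the size of the query's result set cancels, and each valid query contributes exactly one share to each of its results, up to a common factor. This is Equation (3). It determines the output distribution and also gives the cost bounds of [2], without Wald's identity.

**Random walk sampler.** In both variants of the walk, a document's share times the acceptance probability is symmetric in the current and proposed documents. This determines the limit, by Equation (4). One further inequality gives the bias and recall bounds together.

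Section 2 discusses earlier work, and Sections 3 and 4 fix notation. Sections 5 and 6 prove the main result in full, as Theorems 1 and 4. Section 7 recovers the general theorems on approximate weights, which the main proof does not use. The proofs of those theorems and of the cost bounds are in the appendix.

## 2 Related work

The model, the algorithms, and the main result are due to Bar-Yossef and Gurevich [2]. Theirs is the only earlier proof of the full result that we know. Shares already occur there, in the definition of the query weight distribution. Inverse-degree weights on query-document pairs also underlie the estimators of Broder *et al.* [5] and of Bar-Yossef and Gurevich [3]. Here we base the analysis of the samplers themselves on these weights.

Sampling a union of sets through set-element pairs goes back to Karp and Luby [9], and Olken and Rotem [12] use rejection to correct for unequal sizes in database sampling. The closest precedents for Equation (3) are two short calculations. Eden and Rosenbaum [6, Lemma 3.1] sample uniformly among edges leaving vertices of bounded degree. Har-Peled and Mahabadi [7, Section 3] sample a union of sets by inverse-degree rejection, analyzed one round at a time. Equation (3) combines these calculations and allows an arbitrary target.

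Our argument for the walk is detailed balance, as in Metropolis *et al.* [11] and Hastings [8]. The Maximum Degree walk was used for web sampling in [1]. Section 7 regards an approximate algorithm as an exact algorithm for another target. This is a familiar viewpoint, explicit in Wilkinson's work on approximate Bayesian computation [14]. Peñaherrera, Aggarwal, and Koes [13, Appendix B] carry out such a calculation for independent Metropolis-Hastings with a surrogate likelihood.

## 3 Preliminaries

All sets are finite. For a distribution $\pi$ and a set $A$ with $\pi(A)>0$, we write $\pi_A$ for $\pi$ conditioned on $A$. The *normalized mean deviation* of a function $f$ with positive mean is

$$\operatorname{ndev}_\pi(f)=\mathbb E_\pi\left|\frac{f}{\mathbb E_\pi f}-1\right|.$$

**Total variation distance.** Let $\|\rho-\sigma\|=\frac12\sum_x|\rho(x)-\sigma(x)|$. Summing the identity $\min\{a,b\}=(a+b-|a-b|)/2$ gives

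$$1-\|\rho-\sigma\|=\sum_x\min\{\rho(x),\sigma(x)\}. \tag{1}$$

**Repeated trials.** Suppose independent trials each output $x$ with probability $a(x)$, and output nothing with probability $1-\alpha$, where $\alpha=\sum_x a(x)>0$. The first output is $x$ with probability $\sum_{j\ge0}(1-\alpha)^j a(x)=a(x)/\alpha$. The expected number of trials needed is $1/\alpha$.

**Markov chains.** The only theorem we quote is the convergence theorem [10, Theorem 4.9]. It says that if a finite chain is *ergodic* (irreducible and aperiodic) and has stationary distribution $\eta$, then it converges to $\eta$ from every start. If $K$ is a transition matrix and $m(x)K(x,y)$ is symmetric in $x$ and $y$, then summing over $x$ gives $mK=m$.

## 4 Formal framework

### 4.1 Search engines and samplers

We use the model analyzed in [2]. There is a fixed corpus $\mathcal D$, a query pool $\mathcal P$, and a result limit $k$. Each query $q$ has a result set $R(q)\subseteq\mathcal D$, and a document $x$ *matches* $q$ if $x\in R(q)$. The query is *valid* if $1\le|R(q)|\le k$, and it *overflows* if $|R(q)|>k$. The valid queries in the pool form the set $\mathcal P_+$.

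Let $\deg(x)$ and $\deg_+(x)$ count the queries that $x$ matches in $\mathcal P$ and in $\mathcal P_+$, respectively. On the set $\mathcal D_+=\{x:\deg_+(x)>0\}$, the *validity density* is

$$v(x)=\frac{\deg_+(x)}{\deg(x)}\in(0,1].$$

The *target* is a distribution $\pi$ on $\mathcal D$. A sampler can evaluate $\hat\pi=Z\pi$, where the constant $Z>0$ may be unknown. By submitting $q$, it learns whether $q$ is valid and, if so, obtains $R(q)$. By fetching $x$, it obtains the pool queries that $x$ matches, and hence $\deg(x)$.

If a sampler's output has distribution $\rho$ with support $S$, its *recall* is $\pi(S)$ and its *bias* is $\|\rho-\pi_S\|$.

### 4.2 Shares

For $x\in\mathcal D_+$, define the *share* $s(x)$ and the *retained weight* $m(x)$ by

$$s(x)=\frac{\hat\pi(x)}{\deg(x)},\qquad m(x)=\deg_+(x)\,s(x)=\hat\pi(x)\,v(x).$$

For $A\subseteq\mathcal D_+$ with $\pi(A)>0$, let $\eta_A$ be the distribution on $A$ proportional to $m$. Put $\beta_A=\frac12\operatorname{ndev}_{\pi_A}(v)$. Since $\eta_A=\pi_A\,v/\mathbb E_{\pi_A}v$, the definitions give

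$$\|\eta_A-\pi_A\|=\beta_A. \tag{2}$$

## 5 Pool-based sampler

### 5.1 The sampler

Throughout this section we assume $\pi(\mathcal D_+)>0$, since otherwise the sampler cannot return anything. Fix a constant $C\ge\max_{x\in\mathcal D_+}s(x)$. The sampler repeats the round in Figure 1 until it outputs a document.

```
1: choose q uniformly from P and submit it
2: if q is not valid, end the round
3: with probability 1 - |R(q)|/k, end the round
4: choose x uniformly from R(q) and fetch it
5: with probability s(x)/C, output x
```

*Figure 1: One round of the pool-based sampler.*

In [2, Figures 6–8], lines 1–3 form an inner loop. A rejection in either loop is followed by a fresh uniform query, so Figure 1 describes the same algorithm.

### 5.2 Recall and bias analysis

**Theorem 1** (cf. [2, Theorem 21]). *If $\pi(\mathcal D_+)>0$, the pool-based sampler has output distribution $\eta_{\mathcal D_+}$. Its recall is $\pi(\mathcal D_+)$ and its bias is exactly $\beta_{\mathcal D_+}$.*

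*Proof.* Only documents in $\mathcal D_+$ can be output. A round outputs such a document $x$ with probability

$$\sum_{q\in\mathcal P_+:\;x\in R(q)}\frac1{|\mathcal P|}\cdot\frac{|R(q)|}{k}\cdot\frac1{|R(q)|}\cdot\frac{s(x)}C\;=\;\frac{m(x)}{Ck|\mathcal P|}. \tag{3}$$

Rounds are independent, so the first output has distribution $\eta_{\mathcal D_+}$. Its support $S$ is $\mathcal D_+$ with the documents of target weight zero removed. Hence $\pi(S)=\pi(\mathcal D_+)$ and $\pi_S=\pi_{\mathcal D_+}$, and (2) gives the bias. ∎

Now draw $X$ from $\pi_{\mathcal D_+}$, and draw a uniform pool query among those that $X$ matches. The distribution of this query is the *query weight distribution* of [2]. Let $\omega$ be the probability that the query overflows. It has at least one result, so $1-\omega=\mathbb E_{\pi_{\mathcal D_+}}v$.

**Corollary 2.** *The bias of the pool-based sampler is at most $\omega$.*

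*Proof.* Put $A=\mathcal D_+$. As $v\le1$, both $\pi_A$ and $\eta_A$ are pointwise at least $\pi_Av$. By (1) and (2), $1-\beta_A\ge\mathbb E_{\pi_A}v=1-\omega$. ∎

This sharpens the bound $\omega/(1-\omega)$ of [2, Theorem 22].

### 5.3 Cost analysis

Suppose one evaluation of $\hat\pi$ uses at most $c_{\rm q}$ queries and $c_{\rm f}$ fetches. Put

$$N=\sum_{x\in\mathcal D_+}\deg_+(x),\qquad M=\sum_{x\in\mathcal D_+}m(x)=Z\,\pi(\mathcal D_+)(1-\omega).$$

**Proposition 3.** *The expected numbers of queries and fetches per sample are at most, respectively,*

$$\frac{CN}{M}\left(\frac{k|\mathcal P|}{N}+c_{\rm q}\right)\qquad\text{and}\qquad\frac{CN}{M}\,(1+c_{\rm f}).$$

These are the bounds of [2, Theorem 24], because $N$ is $|\mathcal P_+|$ times the average number of results of a valid query. Appendix A derives them from (3).

## 6 Random walk based sampler

### 6.1 The sampler

As in [2], we now assume that $\pi$ is positive on $\mathcal D$. Join two documents if they match a common valid query. Fix a start $x_0\in\mathcal D_+$, and let $F\subseteq\mathcal D_+$ be its connected component. The sampler performs the step in Figure 2 a prescribed number $B$ of times and outputs its final position.

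```
1: submit uniform pool queries matched by x until one, q, is valid
2: choose y uniformly from R(q)
3: move to y with probability r(x,y); otherwise stay at x
```

*Figure 2: One step of the walk from document $x$.*

The Metropolis-Hastings (MH) and Maximum Degree (MD) variants use, respectively,

$$r(x,y)=\min\left\{1,\frac{s(y)}{s(x)}\right\}\qquad\text{and}\qquad r(x,y)=\frac1{C's(x)},$$

where $C'\ge\max_{x\in\mathcal D_+}1/s(x)$. These are the acceptance functions of [2, Section 8.6], written in terms of shares.

### 6.2 Recall and bias analysis

**Theorem 4** (cf. [2, Theorem 27]). *Let $\pi$ be positive and let $x_0\in\mathcal D_+$. Both walks converge to $\eta_F$. If the distribution after $B$ steps is within total variation distance $\varepsilon$ of this limit, then the sampler has bias at most $\beta_F+\varepsilon$ and recall at least $\pi(F)(1-\beta_F-\varepsilon)$.*

*Proof.* Let $K$ be the transition matrix on $F$. Line 1 selects each valid query matched by $x$ with probability $1/\deg_+(x)$, and $m(x)/\deg_+(x)=s(x)$. Thus, for $x\ne y$,

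$$m(x)K(x,y)=\sum_{q\in\mathcal P_+:\;x,y\in R(q)}\frac{s(x)\,r(x,y)}{|R(q)|}. \tag{4}$$

The numerator is $\min\{s(x),s(y)\}$ for MH and $1/C'$ for MD. Both are symmetric in $x$ and $y$, so $\eta_F$ is stationary. The chain is irreducible because $F$ is connected and $r>0$. It is aperiodic because every document can propose itself. Hence it converges to $\eta_F$.

Let $\rho$ be the distribution after $B$ steps, with support $S\subseteq F$. By (2), the triangle inequality, and (1),

$$1-\beta_F-\varepsilon\;\le\;1-\|\rho-\pi_F\|\;=\;\sum_{x\in S}\min\{\rho(x),\pi_F(x)\}.$$

The sum is at most $\pi_F(S)=\pi(S)/\pi(F)$, which gives the recall bound. Since $\pi_F\le\pi_S$ on $S$, (1) shows that the sum is also at most $1-\|\rho-\pi_S\|$, which gives the bias bound. ∎

### 6.3 Cost analysis

**Proposition 5.** *If the distribution of the walk's current document is within $\varepsilon$ of $\eta_F$, the expected number of queries submitted in line 1 is at most*

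$$\frac1{\mathbb E_{\pi_F}v}+\varepsilon\max_{x\in F}\frac1{v(x)}.$$

The proof is in Appendix A. Adding $c_{\rm q}$ for the evaluation of $\hat\pi$ at the proposed document yields [2, Theorem 30], which has the larger error term $3\varepsilon\big(\sum_{x\in F}v(x)^{-2}\big)^{1/2}$.

## 7 Approximate Monte Carlo methods

The general theorems on approximate weights in [2] have uses beyond search engines, so we give them a short proof too.

Let $\pi$ be a target, $p$ a trial distribution, and $\tilde p$ an approximation of $p$, all on one finite space, with

$$\operatorname{supp}\pi\subseteq\operatorname{supp}p\subseteq\operatorname{supp}\tilde p.$$

The algorithms can evaluate $Z\pi$ and $\tilde Z\tilde p$, for some positive constants $Z$ and $\tilde Z$. On $\operatorname{supp}p$, put

$$w=\frac{Z\pi}{\tilde Z\tilde p},\qquad g=\frac p{\tilde p},\qquad \pi'=\frac{\pi g}{\mathbb E_\pi g}.$$

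Then $pw=(Z/\tilde Z)\,\pi g$ is proportional to $\pi'$. Thus $w$, which is an approximate weight for $\pi$, is an exact weight for $\pi'$.

**Theorem 6** (cf. [2, Proposition 9 and Theorems 8, 10, 12, 13]). *Under these assumptions:*

1. *$\|\pi'-\pi\|=\frac12\operatorname{ndev}_\pi(g)$.*
2. *Let $C\ge\max w$. Repeatedly drawing $x$ from $p$ and accepting it with probability $w(x)/C$ produces a sample from $\pi'$. The expected number of draws is $C\tilde Z/(Z\,\mathbb E_\pi g)$.*
3. *For every real function $f$,*
$$\frac{\mathbb E_p(fw)}{\mathbb E_pw}=\mathbb E_\pi f+\frac{\operatorname{cov}_\pi(f,g)}{\mathbb E_\pi g}.$$
4. *Suppose $\pi,p,\tilde p$ are positive, and let $T$ be an ergodic chain with stationary distribution $p$. Propose moves according to $T$, staying in place on rejection. The resulting chain is ergodic with limit $\pi'$ in each of these cases:*
   - *(MH) The chain $T$ is reversible, meaning that $p(x)T(x,y)$ is symmetric, and the acceptance probability is $\min\{1,w(y)/w(x)\}$.*
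   - *(MD) The acceptance probability is $1/(C'w(x))$, where $C'\ge\max 1/w$.*

The proof is in Appendix B.

*Remark.* The MD case is stated in [2] without reversibility, but the proof in its Appendix B.4 uses reversibility. Our proof covers the statement as given. The search engine application is unaffected, since its proposal chain is reversible.

## 8 Conclusions

Both samplers weight each reachable document by its shares in valid queries, the pool-based sampler exactly and the random walk in the limit. Equations (3) and (4) verify this directly from the algorithms, and the bias and recall guarantees of [2] follow.

Like the original theorem, Theorem 4 takes a sufficient burn-in period as a hypothesis. We have not addressed how long that period must be on a real index, nor errors other than overflow.

## A Cost analysis – Proofs

*Proof of Proposition 3.* By (3), a round succeeds with probability $M/(Ck|\mathcal P|)$. The expected number of rounds is therefore $Ck|\mathcal P|/M$, and each submits one query in line 1.

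Omitting the factor $s(x)/C$ from (3) and summing over $x$ shows that a round reaches line 4 with probability $N/(k|\mathcal P|)$. The rounds that reach line 4 are thus independent trials with success probability $M/(CN)$, and their expected number is $CN/M$. Each costs one fetch and one evaluation of $\hat\pi$. As in [2], line 4 reuses the results obtained in line 1. Adding these costs gives the bounds. ∎

*Proof of Proposition 5.* At document $x$, line 1 submits $1/v(x)$ queries in expectation. Since $\eta_F=\pi_Fv/\mathbb E_{\pi_F}v$, the mean of $1/v$ under $\eta_F$ is $1/\mathbb E_{\pi_F}v$. Replacing $\eta_F$ by the current distribution $\rho$ increases this mean by at most

$$\sum_{x:\,\rho(x)>\eta_F(x)}\frac{\rho(x)-\eta_F(x)}{v(x)}\;\le\;\|\rho-\eta_F\|\,\max_{x\in F}\frac1{v(x)}.\qquad ∎$$

## B Approximate Monte Carlo methods – Proofs

*Proof of Theorem 6.* Recall that $pw$ is proportional to $\pi'$. Its total mass is $(Z/\tilde Z)\,\mathbb E_\pi g$.

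1. Sum the identity $|\pi'-\pi|=\pi\,|g/\mathbb E_\pi g-1|$ and divide by 2.

2. A trial outputs $x$ with probability $p(x)w(x)/C$. Both claims follow from the repeated-trials calculation in Section 3.

3. The ratio equals $\mathbb E_{\pi'}f=\mathbb E_\pi(fg)/\mathbb E_\pi g$. Substitute $\mathbb E_\pi(fg)=\mathbb E_\pi f\,\mathbb E_\pi g+\operatorname{cov}_\pi(f,g)$.

4. Let $K$ be the new transition matrix. Acceptance probabilities are positive, so $K(x,y)>0$ whenever $T(x,y)>0$, and $K$ is ergodic. It remains to show that the row vector $pw$ is invariant. For MH and $x\ne y$,
$$p(x)w(x)K(x,y)=p(x)T(x,y)\min\{w(x),w(y)\},$$
which is symmetric. For MD, row $x$ of $K-I$ is row $x$ of $T-I$ divided by $C'w(x)$, where $I$ is the identity matrix. Hence
$$(pw)(K-I)=\frac1{C'}\,p\,(T-I)=0.\qquad ∎$$
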